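# Toward understanding crumpled spaces: the possible limits of graph Laplacians on a sheet of paper

Claude

*Autonomous unpublished manuscript*

## Abstract

Folding a surface changes its graph Laplacian drastically near the crease. Belkin, Que, Wang and Zhou observed that the spectrum nevertheless appears to be unaffected. We ask what happens when the surface is *crumpled*, that is, embedded by an arbitrary injective map that preserves the length of every path.

For curves, the spectrum always converges to the intrinsic one. In higher dimensions the same holds if the average degree of the graph has its usual limit, which covers any finite system of folds.

Without that condition, the only constraint on a limiting conductivity is that it dominate the flat one. Let $d\ge2$ and let $A\ge I$ be any bounded measurable symmetric matrix field on the flat $d$-cube. We construct one fixed crumpling in $\mathbb R^{d+1}$ whose Gaussian graph Laplacian, under uniform sampling, converges in the norm resolvent sense to $-\operatorname{div}(A\nabla)$ as the bandwidth tends to zero. The condition $A\ge I$ is necessary. For example, a square sheet can be crumpled in $\mathbb R^3$ so that its entire limiting spectrum is that of a round disc.

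## 1. Introduction

Spectral methods in manifold learning are computed from distances in the ambient space, yet their output is interpreted intrinsically. For a smooth embedding this is justified, because ambient and intrinsic distances agree to first order. At a crease they do not.

Belkin, Que, Wang and Zhou (2012) showed that near a crease the graph Laplacian with bandwidth $t$ behaves like a first order operator of size $1/\sqrt t$. In their Section 5 they also argued informally, with a folded rectangle as numerical evidence, that a singular surface isometric to a smooth one keeps its spectrum. Their surfaces have finitely many smooth pieces. It is natural to ask whether isometry is really the reason for this invariance. *Which operators can be obtained from a flat sheet by crumpling it, with no stretching, tearing or self-contact?*

We answer this question completely for uniformly elliptic operators in divergence form.

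**Related work.** Spectral convergence is known for smooth closed manifolds (Belkin and Niyogi, 2006), Euclidean domains (García Trillos and Slepčev, 2018), manifolds with boundary (Peoples and Harlim, 2021) and unions of intersecting smooth manifolds (Bungert and Slepčev, 2025). Pal and Tewodrose (2025) extend the pointwise analysis to corners and cusps. Divol (2026) controls the sampling error at fixed bandwidth on much rougher spaces. Other limit operators can be produced by changing the kernel (Ting, Huang and Jordan, 2010; Berry and Sauer, 2016). Here the kernel, the intrinsic metric and the density are all fixed, and only the embedding varies. We know of no earlier description of the limits that arise in this way.

The construction combines two classical ideas. The first is the corrugation method of Nash (1954) and Kuiper (1955); for length-preserving maps see Gromov (1986) and Le Donne (2013). The second comes from homogenization: scalar conductivities can have anisotropic limits (Marino and Spagnolo, 1969), and thin conducting fibres can have a macroscopic effect (Fenchenko and Khruslov, 1981; Camar-Eddine and Seppecher, 2002). These ideas suggest a different embedding for each bandwidth. Our task is to find a single, exactly length-preserving embedding that works at all small bandwidths.

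**Summary of results.**

**Mild crumpling.** Crumpling never lowers a limiting eigenvalue. It changes none if the average degree converges to its usual value (Theorem 1).

**Sheets.** On the flat cube of dimension $d\ge2$, the operator $-\operatorname{div}(A\nabla)$ is the limit for some crumpling if and only if $A\ge I$ (Theorem 2, our main result).

**Curves.** In dimension one, no crumpling changes the limit (Theorem 3).

**Significant points and observations:**

**1. Wires.** Squeeze a thin tube of volume $m$ until its density is $\rho$. Its graph edges become $\rho$ times more numerous, so it conducts along its axis as a volume $m\rho$ would. Letting $m\to0$ with $m\rho$ fixed makes a wire out of almost no material. Fine wrinkles then restore the lost lengths.

**2. All bandwidths.** A wire stops conducting once the bandwidth resolves its wrinkles. We therefore keep replacing wires by finer ones, one small cube at a time. Whatever happens inside that cube during the replacement has little effect on the spectrum.

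**3. Tangent planes do not determine the limit.** At almost every point, our examples are differentiable with isometric differential, and the degree converges to its flat value. The whole effect comes from sets of vanishing volume.

**4. Sampling.** The new limits appear for random samples under the usual bandwidth conditions (Theorem 4).

## 2. Problem Setup

Let $M$ be a compact connected Riemannian manifold of dimension $d$ with smooth, possibly empty, boundary, or a closed cube with a smooth metric. Let $\mu=p\,\mathrm{vol}$ with $p$ continuous and positive. A **crumpling** is a continuous injection $\iota:M\to\mathbb R^N$ such that $\operatorname{len}(\iota\circ\gamma)=\operatorname{len}(\gamma)$ for every continuous path $\gamma$. Every crumpling is 1-Lipschitz.

**Graph Laplacian.** For a Borel map $F:M\to\mathbb R^N$, put
$$K_t^F(x,y)=(\pi t)^{-d/2}e^{-|Fx-Fy|^2/t},\qquad L_t^Ff(x)=\frac4t\int K_t^F(x,y)\,(f(x)-f(y))\,d\mu(y).$$
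This is the operator of Belkin et al. multiplied by $4\pi^{-d/2}$. Its quadratic form on $L^2(\mu)$ and its degree function are
$$E_t^F(f)=\frac2t\iint K_t^F(x,y)\,(f(x)-f(y))^2\,d\mu\,d\mu,\qquad q_t(x)=\int K_t^F(x,y)\,d\mu(y).$$
The usual limit is $E_M(f)=\int|\nabla f|^2p\,d\mu$ on $H^1(M)$, the form of the weighted Neumann Laplacian.

**Convergence.** A *form* is a lower semicontinuous quadratic form $E:L^2(\mu)\to[0,\infty]$. Its resolvent $R(E)$ is the self-adjoint operator defined by
$$\langle R(E)u,u\rangle=\sup_f\ \{2\langle u,f\rangle-\|f\|^2-E(f)\}.$$
Thus $R(E_t^F)=(1+L_t^F)^{-1}$. Put $\operatorname{dist}(E,E')=\|R(E)-R(E')\|$, and write $E_j\to E$ for convergence in this distance. By convex duality,
$$E\le E'\iff R(E)\ge R(E'),\qquad\quad E\le E'\le(1+\kappa)E\ \Longrightarrow\ \operatorname{dist}(E,E')\le\kappa.\tag{1}$$
All our limit forms have compact resolvent. Convergence therefore implies convergence of each min-max eigenvalue $\lambda_0\le\lambda_1\le\cdots$ and of the corresponding spectral projections. We use the following standard criterion.

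**Lemma 1.** *Let $R(E)$ be compact.*

*(a) Suppose that sequences with $E_j(f_j)+\|f_j\|^2$ bounded are precompact in $L^2$, and that $\liminf E_j(f_j)\ge E(f)$ whenever $f_j\to f$. Then $R(E_j)\le R(E)+o(1)$.*

*(b) Suppose that each $f$ in a form-dense subset of the domain of $E$ admits $f_j\to f$ with $\limsup E_j(f_j)\le E(f)$. Then $R(E_j)\ge R(E)-o(1)$.*

**Proof.** It suffices to test on unit vectors $u_j\rightharpoonup u$, for which $\langle R(E)u_j,u_j\rangle\to\langle R(E)u,u\rangle$. For (a), pass to a convergent subsequence of maximizers in the supremum defining $\langle R(E_j)u_j,u_j\rangle$. For (b), insert the given $f_j$ in that supremum and then optimize over $f$. ∎

## 3. Limit Analysis of Graph Laplacian on Crumpled Manifolds

### 3.1 Mild Crumpling: No Concentration of Degree

**Theorem 1.** *For every crumpling $\iota$, we have $R(E_t^\iota)\le R(E_M)+o(1)$ as $t\to0$. If in addition*
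$$\int q_t\,d\mu\to\int p\,d\mu,\tag{2}$$
*then $E_t^\iota\to E_M$.*

The proof is in Appendix A.1. It also shows that $q_t\to p$ almost everywhere, so (2) holds whenever the degrees are uniformly bounded. This is the case if $M$ is covered by finitely many sets on which $\iota$ is bi-Lipschitz. In particular, the fold invariance predicted by Belkin et al. holds.

### 3.2 Arbitrary Crumpling: Sheets

Let $\Omega=[0,1]^d$ be flat, with Lebesgue measure. A *conductivity* is a measurable symmetric matrix field $A$ that is bounded and uniformly positive definite. Put $E_A(f)=\int_\Omega\nabla f\cdot A\nabla f$ on $H^1(\Omega)$.

**Theorem 2.** *Let $d\ge2$.*

*(i) For a conductivity $A$, there is a crumpling $\iota$ of $\Omega$ with $E_t^\iota\to E_A$ as $t\to0$ if and only if $A\ge I$ almost everywhere. In that case $\iota$ can be taken in $\mathbb R^{d+1}$, arbitrarily close to $x\mapsto(x,0)$ in the uniform norm.*

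*(ii) There is a single crumpling $\iota:\Omega\to\mathbb R^{d+1}$ such that every $E_A$ with $A\ge I$ is the limit of $E_t^\iota$ along some sequence $t\to0$.*

**Proof.** A crumpling is 1-Lipschitz, so $E_t^\iota\ge E_t^{\mathrm{id}}$. By Theorem 1 and (1), a limit $E_A$ satisfies $E_A\ge E_I$. Testing with $j^{-1}\varphi(x)\sin(j\xi\cdot x)$ and letting $j\to\infty$ gives $A\ge I$.

For the converse, fix $A\ge I$.

**Slack embeddings.** Call a smooth embedding $F:\Omega\to\mathbb R^{d+1}$ *slack* if $h_F:=dF^TdF<I$ everywhere. Define
$$\mathcal A(h)=(\det h)^{-1/2}h^{-1},\qquad B_F=\mathcal A(h_F).$$
The map $\mathcal A$ reverses order and is homogeneous of degree $-1-d/2$. Theorem 1, applied to $(\Omega,h_F)$ with $\mu=dx$ and $p=(\det h_F)^{-1/2}$, gives
$$E_t^F\to E_{B_F}.\tag{3}$$

**Facts from homogenization.** We use the following standard properties of H-convergence, for sequences of conductivities with common upper and lower bounds (Jikov, Kozlov and Oleinik, 1994; Allaire, 2002).

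- **(H1)** Every sequence has a subsequence that H-converges to a conductivity with the same bounds. Limits are unique, and convergence passes to open subsets.
- **(H2)** Convergence in measure implies H-convergence.
- **(H3)** If $B$ is periodic, then $B(jx)$ H-converges to the constant matrix $B^{\rm hom}$. Here $\xi\cdot B^{\rm hom}\xi$ is the minimum of the mean of $\nabla u\cdot B\nabla u$ over all $u$ with $u-\xi\cdot x$ periodic.
- **(H4)** Let $B_j$ H-converge to $B$, and let $Q$ be a cube. If $f_j\rightharpoonup f$ in $H^1(Q)$, then $\liminf\int_Q\nabla f_j\cdot B_j\nabla f_j\ge\int_Q\nabla f\cdot B\nabla f$. For each $f\in H^1(Q)$, the energies converge for some such sequence with $f_j-f\in H_0^1(Q)$.

**A localized distance.** Closed dyadic cubes of side $2^{-n}$ have *generation* $n$. A *pattern* $P$ of generation $n$ labels each of them with one of the four symbols "keep", $A$, $I$, $\infty$.

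For a conductivity $B$, let $P[B]$ be the form on $H^1(\Omega)$ whose conductivity is $B$, $A$ or $I$ on cubes of the first three kinds, with the constraint $\nabla f=0$ on cubes of the last kind. Put
$$D_n(B,B')=\max_P\ \operatorname{dist}(P[B],P[B']),$$
where $P$ ranges over the finitely many patterns of generation $n$. Then $D_n\le D_{n+1}$.

H-convergence implies convergence in each $D_n$. Indeed, Lemma 1(a) applies by Rellich's theorem and (H4). Lemma 1(b) applies because the sequences of (H4) on the kept cubes glue to $f$ on the other cubes.

Write $B^Q$ for the field equal to $A$ on $Q$ and to $B$ elsewhere. If $Q$ has generation at most $n$, then $P[B^Q]=P'[B]$ for a pattern $P'$ independent of $B$. Hence
$$D_n(B^Q,B'^Q)\le D_n(B,B').\tag{4}$$

Let $Q^*$ be the union of the cubes of the same generation that meet $Q$, and $Q^{**}$ the union of those that meet $Q^*$. Let $P_Q^-$ label $Q^*$ with $I$, and let $P_Q^+$ label $Q^{**}$ with $\infty$. Both keep all other cubes.

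The next two lemmas are proved in Appendix A.2. The first rebuilds the conductivity in one cube.

**Lemma 2.** *Let $F$ be slack, let $Q$ have generation $n$, and let $\eta>0$. There are a slack $F'$ and a diffeomorphism $\psi$ of $\Omega$, equal to the identity outside a compact subset of $\operatorname{int}Q$, such that:*

*(a) $F'=F$ off $Q^*$, and $\|F'-F\|_\infty\le\eta$;*

*(b) $h_{F'}\ge(1-\eta)\,d\psi^Td\psi$ on $Q$, and $h_{F'}\ge(1-\eta)h_F$ off $\operatorname{int}Q$;*

*(c) $D_{n+1}(B_{F'},(B_F)^Q)\le\eta$.*

The second controls such a change at every small bandwidth. Its threshold does not depend on $F'$.

**Lemma 3.** *Let $F$ be slack, let $Q$ be a dyadic cube, and let $\eta>0$. There is $\tau>0$ such that, for all $t\le\tau$ and all 1-Lipschitz $F'$ with $F'=F$ off $Q^*$ and $\|F'-F\|_\infty\le\tau$,*
$$R(P_Q^+[B_F])-\eta\ \le\ R(E_t^{F'})\ \le\ R(P_Q^-[B_F])+\eta.$$

**The iteration.** List the cubes of generation 1, then those of generation 2, and so on, as $Q_1,Q_2,\dots$. Let $n(k)$ be the generation of $Q_k$. Fix a small $\eta_0>0$, and put $t_0=1$ and $F_1(x)=((1-\eta_0)x,0)$.

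Given $F_k$, write $B_k=B_{F_k}$, and let $d_k$ be the Riemannian distance of $h_{F_k}$. Let $\tau_k$ be given by Lemma 3 for $(F_k,Q_k,1/k)$. By (3), choose $t_k\le\min(\tau_k,t_{k-1}/2)$ with
$$\operatorname{dist}(E_{t_k}^{F_k},E_{B_k})\le1/k.\tag{5}$$
Next choose $\eta_k\le\min(\tau_k,\eta_{k-1}/2)$ so small that every continuous $\iota$ with $\|\iota-F_k\|_\infty\le2\eta_k$ satisfies
$$\iota x\ne\iota y\quad\text{whenever }|x-y|\ge1/k,\tag{6}$$
$$\operatorname{dist}(E_t^\iota,E_t^{F_k})\le1/k\quad\text{for }t\in[t_k,t_{k-1}],\tag{7}$$
$$\operatorname{len}(\iota\circ\gamma)\ge d_k(x,y)-1/k\quad\text{for every path $\gamma$ from $x$ to $y$.}\tag{8}$$
Condition (6) can be met because $F_k$ is injective. Condition (7) can be met by uniform continuity of the kernel on this range of $t$. If (8) failed for a sequence of maps converging to $F_k$, the Arzelà–Ascoli theorem would give a path in $F_k(\Omega)$ shorter than the intrinsic distance between its endpoints.

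Now let $F_{k+1}$ be given by Lemma 2 for $(F_k,Q_k,\eta_k)$. The maps $F_k$ converge uniformly to a 1-Lipschitz map $\iota$ with $\|\iota-F_k\|_\infty\le2\eta_k$. Thus $\iota$ satisfies (6)–(8) for all $k$. It is injective by (6), and it lies within $O(\eta_0)$ of the flat embedding.

**Lengths are preserved.** Let $\epsilon_n=\sum_{n(k)=n}\eta_k$, which tends to zero. The diffeomorphisms used in generation $n$ have disjoint supports. They combine into a diffeomorphism $\Psi$ that preserves each cube of that generation.

If $k$ is the first index of generation $n+1$, Lemma 2(b) gives $h_{F_k}\ge(1-\epsilon_n)\,d\Psi^Td\Psi$. Therefore
$$d_k(x,y)\ge(1-\epsilon_n)|\Psi x-\Psi y|\ge(1-\epsilon_n)\big(|x-y|-2^{1-n}\sqrt d\big).$$
By (8), $\operatorname{len}(\iota\circ\gamma)\ge|x-y|$ for every path $\gamma$ from $x$ to $y$. Applying this to the pieces of an arbitrary subdivision gives $\operatorname{len}(\iota\circ\gamma)\ge\operatorname{len}(\gamma)$. The reverse inequality holds because $\iota$ is 1-Lipschitz, so $\iota$ is a crumpling.

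**The Laplacians converge.** The cubes of one generation cover $\Omega$. By Lemma 2(c) and (4), the first index $k$ of generation $n+1$ therefore satisfies $D_{n+1}(B_k,A)\le\epsilon_n$. Since $A^Q=A$, the same two facts give
$$D_{n(k)}(B_{k+1},A)\le\eta_k+D_{n(k)}(B_k,A)$$
for every $k$. Hence, once $n(k)\ge2$,
$$D_{n(k)}(B_k,A)\le\epsilon_{n(k)-1}+\epsilon_{n(k)}\to0.\tag{9}$$
For $t\in[t_{k+1},t_k]$, combine (7) at index $k+1$, Lemma 3 with $F'=F_{k+1}$, and (9). Uniformly for these $t$, as $k\to\infty$,
$$R(P_{Q_k}^+[A])-o(1)\ \le\ R(E_t^\iota)\ \le\ R(P_{Q_k}^-[A])+o(1).$$
The right side tends to $R(E_A)$ by (H2).

For the left side, let $f$ be Lipschitz. Choose a 1-Lipschitz $\theta_k:\mathbb R\to\mathbb R$ that is constant on $f(Q_k^{**})$ and within $O(2^{-n(k)})$ of the identity. Then $\theta_k\circ f\to f$ and $P_{Q_k}^+[A](\theta_k\circ f)\le E_A(f)$. By Lemma 1(b), the left side is at least $R(E_A)-o(1)$. This proves (i).

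**The universal crumpling.** The compact operators form a separable space. We can therefore choose conductivities $A_n\ge I$ such that every $E_A$ with $A\ge I$ is a limit point of $(E_{A_n})$. Run the same iteration with target $A_n$ during generation $n$. The proof that $\iota$ is a crumpling is unchanged. At the first index $k$ of generation $n+1$ we still have $\operatorname{dist}(E_{B_k},E_{A_n})\le\epsilon_n$. Now (5) and (7) give (ii). ∎

### 3.3 Arbitrary Crumpling: Curves

**Theorem 3.** *If $d=1$, then $E_t^\iota\to E_M$ for every crumpling $\iota$.*

The proof is in Appendix A.3. On a curve, the places of high degree can be covered by balls of small total diameter, so a test function can be made constant on them at little cost. On a surface they can form long wires.

## 4. Finite Sample Complexity

Let $\mu$ be a probability measure and let $X_1,\dots,X_n$ be independent samples from it. The sample Laplacian is
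$$(L_{n,t}u)_i=\frac4{nt}\sum_jK_t^\iota(X_i,X_j)(u_i-u_j).$$
Let $T_n$ be a map that pushes $\mu$ to the empirical measure and moves points by at most $\delta_n$ in $M$.

**Theorem 4.** *Let $\iota$ be a crumpling with $E_t^\iota\to E$, where $E$ is densely defined with compact resolvent. If $t_n\to0$ and $\delta_n/\sqrt{t_n}\to0$, then $\lambda_k(L_{n,t_n})\to\lambda_k(E)$ for every $k$. The corresponding spectral projections also converge, when vectors are identified with functions by $u\mapsto u\circ T_n$.*

See Appendix B for the proof. On the cube, one can almost surely take $\delta_n=O((\log n)^{3/4}n^{-1/2})$ for $d=2$, and $\delta_n=O((\log n/n)^{1/d})$ for $d\ge3$ (García Trillos and Slepčev, 2015). The resulting bandwidth conditions do not depend on the crumpling.

## 5. Discussion of Impact on Laplacian Eigenfunctions

**Imitating another drum.** The eigenfunctions of a crumpled square can be those of a different space.

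**Corollary.** *Let $D$ be a closed two-dimensional disc with any smooth Riemannian metric. There is a homeomorphism $\Phi:[0,1]^2\to D$ with the following property. For every sufficiently large $c$, some crumpling of the square in $\mathbb R^3$ satisfies $\lambda_k(E_t^\iota)\to c\,\lambda_k(D)$ for all $k$, where $\lambda_k(D)$ are the Neumann eigenvalues. The limiting eigenfunctions are those of $D$ composed with $\Phi$.*

**Proof.** Centre the square, map its boundary to the unit circle at constant speed, and extend homogeneously. This gives a bi-Lipschitz map onto the round disc with constant Jacobian. Two smooth area forms on the disc with equal total area are related by a diffeomorphism (Dacorogna and Moser, 1990). We thus obtain a bi-Lipschitz map $\Phi$ onto $D$ with constant Jacobian.

Let $G$ be the metric pulled back by $\Phi$, and let $A=cG^{-1}$. For large $c$ we have $A\ge I$. Composition with $\Phi$ identifies the Rayleigh quotient of $E_A$ with $c$ times that of $D$, and Theorem 2 applies. ∎

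**Nonlocal limits.** For the crumpling of Theorem 2(ii), every limit of forms $E_A$ with $A\ge I$ is also a limit point of $E_t^\iota$. When $d\ge3$, this includes the classical nonlocal fibre example.

Take two interior cubes $C_1,C_2$ that are translates along $e_1$, at distance $\ell>0$. Join their facing sides by a cylinder $W_r$ of radius $r$, and put
$$A_r=I+r^{-d}\,1_{C_1\cup C_2}\,I+\ell^2|W_r|^{-1}1_{W_r}\,e_1\otimes e_1.$$
As $r\to0$, the form $E_{A_r}$ converges to $\int|\nabla f|^2+(f|_{C_1}-f|_{C_2})^2$, defined on functions constant on each cube. For Lemma 1(a), apply Jensen's inequality along the wire. The trace inequality puts the means over its ends within $O(\sqrt r)$ of the means over the cubes. For Lemma 1(b), replace a Lipschitz $f$ on $W_r$ by the linear interpolant and blend over distance $r$, at cost $O(r^{d-2})$.

So two pieces at positive ambient distance can remain directly coupled in the limit. We have not classified all nonlocal or degenerate limits.

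**Random walk normalization.** Dividing by the degree does not restore invariance, and it destroys it even for curves. Take a smooth embedded arc that ends at both sides in a copy of the unit speed spiral $s\mapsto s^3e^{i\vartheta(s)}$, where $\vartheta'=s^{-3}\sqrt{1-9s^4}$.

At each end, a length $t^{1/6}$ lies within $\sqrt t$ of the endpoint. It contributes at least $ct^{-1/6}$ to $\int q_t\,d\mu$. A smooth $f$ equal to 0 near one end and 1 near the other has bounded energy. Testing the Rayleigh quotient $E_t^\iota(u)/\int q_tu^2d\mu$ on the span of $1$ and $f$ shows that the random walk spectral gap is $O(t^{1/6})$.

## Appendix A. Proofs for Theorems on Graph Laplacian Limit

### A.1 Proof of Theorem 1

Fix a crumpling $\iota$ and let $t\le1$. Under $\mathbb E_x$, let $Y$ have law $K_t^\iota(x,y)\,d\mu(y)/q_t(x)$. Put
$$Z=\frac{\iota Y-\iota x}{\sqrt t},\qquad\Gamma_tf(x)=\frac2t\,\mathbb E_x(f(Y)-f(x))^2,$$
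so that $E_t^\iota(f)=\int q_t\,\Gamma_tf\,d\mu$. Since $\iota$ is 1-Lipschitz, $q_t\ge c>0$.

**Lemma 4.** *For almost every $x$, the differential $d\iota_x$ exists and is an isometry onto a $d$-plane $V_x$. Moreover $q_t(x)\to p(x)$, and $Z$ converges in law, with all moments, to the centred Gaussian on $V_x$ with covariance $\frac12I$. For each $m$, we have $\sup_t\int\mathbb E_x|Z|^m\,d\mu(x)<\infty$.*

**Proof.** In a chart, length preservation along lines of rational direction $v$ gives $|d\iota_xv|=|v|_M$ almost everywhere. With Rademacher's theorem, this proves the first claim.

By the area formula and injectivity, $\iota_*\mu$ is the rectifiable measure $(p\circ\iota^{-1})\,\mathcal H^d|_{\iota(M)}$. At almost every point, its blow-ups converge to $p(x)\mathcal H^d$ on a $d$-plane (Ambrosio, Fusco and Pallara, 2000, Theorem 2.83). The limit dominates the image of $p(x)$ times Lebesgue measure under $d\iota_x$, so this plane is $V_x$. At such a point $\iota_*\mu(B(\iota x,r))\le C_xr^d$ for all $r$. This controls the Gaussian tails and gives the stated convergence.

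The last claim follows from a covering argument familiar from kernel regression (Devroye and Wagner, 1980). Tile $\mathbb R^N$ by cubes $S$ of diameter $\sqrt t$. If $\iota x\in S$, then $(\pi t)^{d/2}q_t(x)\ge e^{-1}\mu(\iota^{-1}S)$. Hence, for every $y$,
$$\int\frac{K_t^\iota(x,y)}{q_t(x)}\Big|\frac{\iota x-\iota y}{\sqrt t}\Big|^m d\mu(x)\le e\sum_S\sup_{z\in S}\,e^{-|z-\iota y|^2/t}\Big|\frac{z-\iota y}{\sqrt t}\Big|^m\le C(N,m).$$
Integrate in $y$. ∎

**Lemma 5.** *For any sequence $t\to0$, the forms $E_t^\iota$ satisfy the hypotheses of Lemma 1(a) with limit $E_M$.*

**Proof.** Let $E_t^\iota(f_t)+\|f_t\|^2$ be bounded. Then $\int\Gamma_tf_t\,d\mu$ is bounded. Put $\bar f_t(x)=\mathbb E_xf_t(Y)$. Since $|\bar f_t-f_t|^2\le\frac t2\Gamma_tf_t$, we have $\bar f_t-f_t\to0$ in $L^2$.

The function $\bar f_t$ is the composition of $\iota$ with a smooth function on $\mathbb R^N$, whose gradient at $\iota x$ is $2t^{-1/2}\operatorname{Cov}_x(f_t(Y),Z)$. By Cauchy–Schwarz,
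$$|\nabla\bar f_t|^2\le w_t\,\Gamma_tf_t,\qquad w_t(x):=2\|\operatorname{Cov}_xZ\|_{\rm op}.$$
By Lemma 4, $w_t\to1$ almost everywhere and $w_t$ is bounded in every $L^m$, $m<\infty$. Hölder's inequality then bounds $\bar f_t$ in $W^{1,r}$ for every $r<2$. For $r$ close to 2, this space embeds compactly in $L^2$. This proves precompactness.

If $f_t\to f$, then $\nabla\bar f_t\rightharpoonup\nabla f$ in $L^r$. By Egorov's theorem, there are sets $G$ of measure arbitrarily close to full on which $w_t\to1$ and $q_t\to p$ uniformly. For these,
$$\liminf E_t^\iota(f_t)\ge\liminf\int_G\frac{q_t}{w_t}|\nabla\bar f_t|^2d\mu\ge\int_Gp\,|\nabla f|^2d\mu.$$
Taking the supremum over $G$ finishes the proof. ∎

Call $f$ *ambient Lipschitz* if $f=\tilde f\circ\iota$ with $\tilde f$ Lipschitz on $\mathbb R^N$. The density argument below uses the chain construction familiar from analysis on metric spaces (cf. Cheeger, 1999).

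**Lemma 6.** *Ambient Lipschitz functions are dense in $H^1(M)$. For each of them, $q_t\Gamma_tf\to p|\nabla f|^2$ almost everywhere, and $q_t\Gamma_tf\le C_f\,q_{2t}$.*

**Proof.** Let $d_\delta(x,y)$ be the infimum of $\sum|\iota x_{i+1}-\iota x_i|$ over chains from $x$ to $y$ whose ambient steps are at most $\delta$. Then $d_\delta\le d_M$, and $d_\delta$ increases as $\delta\downarrow0$.

Along a subsequence, the polygons of nearly optimal chains converge to a path in $\iota(M)$ of length at most $\lim d_\delta(x,y)$. Its preimage is a continuous path of the same length. So $d_\delta\uparrow d_M$, uniformly by Dini's theorem.

For a $\Lambda$-Lipschitz $\varphi$ on $M$, put $f_\delta(x)=\inf_z\{\varphi(z)+\Lambda d_\delta(z,x)\}$. These functions are $\Lambda$-Lipschitz on $M$ and converge uniformly to $\varphi$, hence weakly in $H^1$. They are ambient Lipschitz, because they are bounded and $d_\delta(x,y)=|\iota x-\iota y|$ whenever the latter is at most $\delta$. The weak and strong closures of a linear subspace coincide, so density follows.

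Now let $f=\tilde f\circ\iota$ be differentiable at a point $x$ where Lemma 4 holds. The functions $z\mapsto t^{-1/2}(\tilde f(\iota x+\sqrt tz)-\tilde f(\iota x))$ are equi-Lipschitz and converge on $V_x$ to $df_x\circ d\iota_x^{-1}$. Lemma 4 gives $\Gamma_tf(x)\to|\nabla f(x)|^2$. The upper bound follows from $|z|^2e^{-|z|^2}\le e^{-|z|^2/2}$. ∎

Lemmas 5 and 1(a) give the first assertion of Theorem 1. Under (2), Scheffé's lemma gives $q_t\to p$ in $L^1$. By Lemma 6 and generalized dominated convergence,
$$E_t^\iota(f)\to E_M(f)\quad\text{for every ambient Lipschitz }f.\tag{10}$$
Lemma 1(b) completes the proof. ∎

### A.2 Details for the Case of Sheets

We first build the wires.

**Lemma 7.** *Let $d\ge2$, let $A_0\ge I$ be a constant symmetric matrix, and let $\eta>0$. There is a smooth vector field $v$ on $\mathbb R^d$, periodic under a lattice, such that $dv$ is symmetric and*
$$0<I+dv\le(1+\eta)I,\qquad\big|\mathcal A((I+dv)^2)^{\rm hom}-A_0\big|<\eta.$$

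**Proof.** After a rotation and a small perturbation, assume that $A_0=\operatorname{diag}(1+b_i)$ with all $b_i>0$. Fix $r_0=1/(3d+3)$ and let $r\to0$. Define $\sigma_i$ by $\omega(r/\sigma_i)^{d-1}=b_i$, where $\omega$ is the volume of the unit ball of $\mathbb R^{d-1}$. Thus $\sigma_i$ is proportional to $r$.

Let $g_i$ be the continuous function that equals $\sigma_is$ on $[0,r]$, is affine on $[r,r_0]$, and equals $s$ for $s\ge r_0$. For $x\in[0,1]^d$, let $y_i$ be the projection of $x-\frac i{d+1}(1,\dots,1)$ onto $e_i^\perp$, and let $s_i=|y_i|$. Put
$$v_i=\Big(\frac{g_i(s_i)}{s_i}-1\Big)y_i,\qquad v=\sum_iv_i,$$
extended periodically.

The symmetric matrix $I+dv_i$ has eigenvalues $1$, $g_i'$, and $g_i/s_i$ with multiplicity $d-2$. All lie in $[\sigma_i,1+O(r)]$. Also $dv_i\,dv_j=0$ for $i\ne j$. For $d\ge3$ this is because the tubes $\{s_i<r_0\}$ are disjoint, and for $d=2$ it is because the two fields act along orthogonal axes. Consequently,
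$$B:=\mathcal A((I+dv)^2)=\rho_1\cdots\rho_d\,(I+dv)^{-2},\qquad\rho_i:=\det(I+dv_i)^{-1}.$$

The integral of $\rho_i$ over $\{s_i<r\}$ is $b_i$. On $\{r<s_i<2r\}$ we have $\rho_i\le\sigma_i^{2-d}$, so this region contributes $O(r)$. On $\{s_i>2r\}$, the eigenvalues of $I+dv_i$ are at least $1/2$ and tend pointwise to 1. Hence
$$\int_{\{s_i<2r\}}\rho_i\to b_i,\qquad\int_{[0,1]^d}\rho_i\to1+b_i.$$

*Lower bound.* We have $B\ge(1-O(r))\operatorname{diag}(\rho_1,\dots,\rho_d)$, and $\rho_i$ does not depend on $x_i$. Jensen's inequality along coordinate lines in (H3) gives $B^{\rm hom}\ge(1-o(1))A_0$.

*Upper bound.* Choose $\theta_i$ with $\theta_i(s)-s$ periodic, such that $\theta_i'$ vanishes within $2r$ of the points $j/(d+1)$, $j\ne i$, and equals a constant $1+O(r)$ elsewhere. Test (H3) with $u=\sum\xi_i\theta_i(x_i)$.

On $\{s_j<2r\}$ we have $\nabla u=\xi_j\theta_j'e_j$ and $dv_j\,e_j=0$. At the points of this tube where $\theta_j'\ne0$, all the other $dv_i$ are $O(r)$. So the energy density on this tube is at most $(1+O(r))\xi_j^2\rho_j$. Off these tubes it is bounded and tends to $|\xi|^2$ almost everywhere. Thus $\xi\cdot B^{\rm hom}\xi\le\sum(1+b_j)\xi_j^2+o(1)$.

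Finally, fix a small $r$ and mollify $v$. This preserves the symmetry and the eigenvalue bounds of $I+dv$. The coefficients converge almost everywhere with common bounds, so the homogenized matrices converge. ∎

The next lemma is a stage of the Nash–Kuiper construction. We include the short proof.

**Lemma 8.** *Let $F:\Omega\to\mathbb R^{d+1}$ be a smooth embedding, $H$ a smooth positive definite matrix field, $\chi$ a smooth function, and $\eta>0$. There is a smooth embedding $G$, equal to $F$ off $\operatorname{supp}\chi$, with*
$$\|G-F\|_\infty+\|h_G-h_F-\chi^2H\|_\infty<\eta.$$

**Proof.** By Nash's decomposition, $H$ is a finite sum $\sum a_i^2\,\xi_i\otimes\xi_i$ with smooth $a_i$ and constant unit vectors $\xi_i$. It suffices to add one term $a^2\xi\otimes\xi$, where $a=\chi a_i$.

Put $b=a/\sqrt m$ with $m$ large. Let $\nu$ be a unit normal to $F$, and let $\zeta=dF\,h_F^{-1}\xi$. Replace $F$ by
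$$F+\frac{\sqrt2\,b}\lambda\sin(\lambda\xi\cdot x)\,\nu-\frac{b^2}{4\lambda}\sin(2\lambda\xi\cdot x)\,\zeta.$$
The metric changes by
$$\big(b^2+\tfrac14b^4|\zeta|^2\cos^2(2\lambda\xi\cdot x)\big)\,\xi\otimes\xi+O(1/\lambda).$$
Repeat this $m$ times, taking $\lambda$ large each time. The metric stays above half the initial metric, so $|\zeta|$ is bounded independently of $m$. The total metric error is $O(1/m)$, and the total displacement is as small as we wish.

Each step changes the differential by $O(m^{-1/2})$, which is small compared with its least singular value. So the step keeps nearby points distinct, at a scale independent of $\lambda$. Taking $\lambda$ large keeps the remaining pairs distinct. ∎

**Proof of Lemma 2.** Write $D=D_{n+1}$. Fix a small $\delta>0$ with $h_F<(1-3\delta)I$. We prove the claims with $C(d)\delta$ in place of $\eta$. For a field $B$ on $Q$, let $[B]$ denote its extension to $\Omega$ by $B_F$. Thus $(B_F)^Q=[A]$.

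*Squeezing.* Subdivide $Q$ into small dyadic cubes $S$, and apply Lemma 7 to the average of $A$ on each. By (H2), we can arrange that the resulting fields satisfy $(I+dv_S)^2\le(1+\delta/2)I$, and that their homogenized matrices form a piecewise constant field $\tilde A$ with $D([\tilde A],[A])<\delta$.

For cutoffs $\chi_S\in C_c^\infty(\operatorname{int}S;[0,1])$, put
$$\psi_j(x)=x+\frac1j\sum_S\chi_S(x)\,v_S(jx),\qquad d\psi_j=I+\sum_S\chi_S(x)\,dv_S(jx)+O(1/j).$$
For large $j$ we have $d\psi_j^Td\psi_j\le(1+\delta)I$. The symmetric part of $d\psi_j$ is bounded below by a positive constant independent of the cutoffs. Hence $\psi_j$ is a diffeomorphism preserving $Q$, and the fields $A_j=\mathcal A(d\psi_j^Td\psi_j)$ have bounds independent of $j$ and of the cutoffs.

By (H1) and (H3), a subsequence of $[A_j]$ H-converges to a field that agrees with $[\tilde A]$ off $Q$ and on the interior of each set $\{\chi_S=1\}$. By (H2), this field is within $\delta$ of $[\tilde A]$ if those interiors fill enough of $Q$. Fix such cutoffs. Then fix $\psi=\psi_j$ with
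$$D([A_j],[A])<3\delta,\qquad\|\psi-\mathrm{id}\|_\infty<\delta.$$

*Stretching.* Let $0\le\chi\le1$ equal 1 on $Q$ and be supported in a thin neighbourhood $O\subset Q^*$ of $Q$, relative to $\Omega$. Lemma 8 with $H=(1-2\delta)I-h_F$ gives an embedding $G$, equal to $F$ off $O$, with $\|G-F\|_\infty<\delta$ and
$$(1-\delta)h_F\le h_G\le(1-\delta)I\ \text{ on }\Omega,\qquad h_G\ge(1-3\delta)I\ \text{ on }Q.$$
Set $F'=G\circ\psi$. Then $h_{F'}\le(1-\delta^2)I$, so $F'$ is slack. Claims (a) and (b) follow directly.

On $Q$ we have $A_j\le B_{F'}\le(1-3\delta)^{-1-d/2}A_j$. By (1), this difference costs at most $C\delta$ in $D$. Off $Q$, the field $B_{F'}$ differs from $B_F$ only on $O\setminus Q$, where it lies between $I$ and $\mathcal A((1-\delta)h_F)$. These bounds do not depend on $O$. By (H2), if $O$ is thin enough, every such change moves $[A_j]$ by less than $\delta$. This proves (c). ∎

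**Proof of Lemma 3.** It suffices to apply Lemma 1 to arbitrary sequences $t_j\to0$ and $F_j\to F$, where each $F_j$ is 1-Lipschitz and equals $F$ off $Q^*$. Write $E_j=E_{t_j}^{F_j}$.

Since $E_j\ge E_{t_j}^{\rm id}$, Lemma 5 shows that sequences of bounded energy and norm are precompact, with limits in $H^1(\Omega)$. Now keep in $E_j$ only the pairs that lie in a common cube of the generation of $Q$. On a cube in $Q^*$, the resulting energy dominates that of the identity. On any other cube, it equals that of $F$. Applying Lemma 5 on each cube gives the lower limit $P_Q^-[B_F]$. Lemma 1(a) yields the right inequality.

For the left inequality, note that $E_t^{\rm id}(f)\le\int|\nabla f|^2$, by convexity of $\Omega$ and Jensen's inequality along segments. Since $F$ is bi-Lipschitz, $E_t^F(f)\le C\int|\nabla f|^2$ for all $t$. By (10) and density, $E_t^F(f)\to E_{B_F}(f)$ for every $f\in H^1(\Omega)$.

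Let $f\in H^1(\Omega)$ be constant on $Q^{**}$. The integrands of $E_j(f)$ and $E_{t_j}^F(f)$ differ only on pairs with one point in $Q^*$ and the other outside $Q^{**}$. For large $j$, the images of such pairs under both $F$ and $F_j$ are separated by a fixed positive distance. Their contribution is therefore exponentially small, and $E_j(f)\to P_Q^+[B_F](f)$. Apply Lemma 1(b). ∎

### A.3 Proof for Curves

By Lemmas 1, 5 and 6, it suffices to find a sequence as in Lemma 1(b) for $f=\tilde f\circ\iota$, where $\tilde f$ is 1-Lipschitz.

Put $\varepsilon=\sqrt t$, and tile $\mathbb R^N$ by cubes $S_i$ of diameter $\varepsilon$. Let $a_i=\mu(\iota^{-1}S_i)/\varepsilon$, so that $\varepsilon\sum a_i=\mu(M)$. Fix $\beta\ge1$, and call $S_i$ *heavy* if $a_i>\beta$ and *light* otherwise.

For a heavy cube, the values of $\tilde f$ within distance $\varepsilon\sqrt{a_i}$ of $S_i$ lie in an interval of length $3\varepsilon\sqrt{a_i}$. The union $J$ of these intervals has measure at most $3\mu(M)/\sqrt\beta$. Define
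$$\theta(s)=\int_0^s1_{\mathbb R\setminus J},\qquad f_t=\theta\circ f.$$
Then $\|f_t-f\|_\infty\le3\mu(M)/\sqrt\beta$, and the increments of $f_t$ are no larger than those of $f$.

First consider pairs whose images both lie in light cubes. For each $x$, their contribution to the inner integral of $E_t^\iota(f_t)$ is at most $\min(q_t\Gamma_tf(x),C\beta)$. By Lemma 6 and dominated convergence, the upper limit of their total contribution is at most $E_M(f)$.

For the other pairs, assume by symmetry that $\iota x\in S_i$ and $\iota y\in S_j$, with $a_j\le a_i$ and $a_i>\beta$. Then $f_t(x)=f_t(y)$ unless $|\iota x-\iota y|^2>a_it$. So the integrand is at most
$$C\varepsilon^{-1}e^{-a_i/4}\,e^{-|\iota x-\iota y|^2/(4t)}.$$
Summing over $j$ and then $i$ bounds the contribution of these pairs by
$$C\sum_{a_i>\beta}\varepsilon a_i^2e^{-a_i/4}\le C\mu(M)\sup_{a>\beta}ae^{-a/4}.$$
Letting $\beta\to\infty$ sufficiently slowly as $t\to0$ gives the required sequence. ∎

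## Appendix B. Proof for Finite Samples

Write $t=t_n$, $F=\iota\circ T_n$ and $\kappa=\delta_n/\sqrt t$, and take $n$ so large that $\kappa\le1/2$. Let $a=|\iota x-\iota y|$ and $a'=|Fx-Fy|$. Since $\iota$ is 1-Lipschitz, $|a'-a|\le2\kappa\sqrt t$. Hence $|a'^2-a^2|\le\kappa a^2+8\kappa t$, and
$$e^{-C\kappa}E^\iota_{t/(1+\kappa)}\le E_t^F\le e^{C\kappa}E^\iota_{t/(1-\kappa)}.$$
By (1), $E_t^F\to E$.

The operator $L_t^F$ preserves the space of functions that are constant on each cell $T_n^{-1}(X_i)$, and it acts there as $L_{n,t}$. On the orthogonal complement, it acts as multiplication by $4/t$ times the degree. The same kernel comparison bounds that degree below by a positive constant. The spectrum on the complement therefore tends to infinity, and Theorem 4 follows. ∎
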